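\documentclass{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,natbib}

\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\w}{\g w}
\newcommand{\x}{\g x}
\newcommand{\W}{\g W}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}[1]{\mathbf{1}_{#1}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\bf On the exponent of exact saturated loss minimization\\ for robust regression and subspace estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the time needed to globally minimize a saturated loss over $N$ data in a fixed dimension $d$. For regression with the saturated squared loss, the known guarantees are of order $N^d$ at best. We give a deterministic algorithm that is exact on every input and, when the outputs are noisy, runs in expected time $N^{\max\{1,d/4\}}$ up to logarithmic factors. The noise only needs to be independent with bounded densities, and the outliers can be a majority. For the estimation of a $d_s$-dimensional subspace, with $m=d_s(d-d_s)$, we obtain the exponent $m$ in the worst case and $1+m/4$ on noisy data. Finally, we show that neither the exponent $\max\{1,d/4\}$ nor the exponent $m$ can be lowered, unless Max-SAT with clauses of unbounded width can be solved exponentially faster than by exhaustive search.
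\end{abstract}

\section{Introduction}

Saturating the loss is a standard way of protecting an estimator from outliers, at the price of a nonconvex optimization problem. \citet{Lauer18} showed that, for linear models in a fixed dimension $d$, this problem can be solved exactly in time polynomial in the number $N$ of data. The method enumerates the classifications of the points into inliers and outliers that a model can induce. For data in general position, it takes $\O(N^{c+d})$ operations for regression (Theorem~1 there) and $\O(N^{c+d(d+1)/2})$ for subspace estimation (Theorem~2 there). Here, $\O(N^c)$ is the cost of a non-saturated subproblem, and $c=1$ for the squared loss.

The best guarantees we know of also come from enumeration. For regression, one can visit the $\O(N^d)$ cells of a hyperplane arrangement \citep{Liu19,Meng26}, and the same exponent appears for the least median of squares \citep{Erickson06}. Branch-and-bound solvers are much faster in practice \citep{Huang26,Meng26}, but the bound proved by \citet{Meng26} is $\O(N^{d+1})$ nodes. For models with $m$ degrees of freedom, the framework of \citet{Ask13} and \citet{Enqvist15} leads to $\O(N^{m+1})$ operations. For principal component analysis with a prescribed number of outliers, \citet{Simonov19} obtain the exponent $\O(d^2)$ and a conditional lower bound whose exponent is only linear in $d$.\footnote{The preprint of \citet{Hashemian24} announces the exponent $d+\O(1)$ for that problem. The saturated squared loss can be minimized by solving $N+1$ of its instances, so by Theorem~\ref{thm:lowersub} such a bound for all subspace dimensions would refute Hypothesis~\ref{hyp} below.}

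In this paper, we show that noisy data allow an exact algorithm to ignore almost all classifications. For regression, the exponent drops from $d$ to $\max\{1,d/4\}$, which means near-linear time for $d\leq4$. The reason for this value is that a grid of mesh $N^{-1/4}$ locates the minimum of the cost up to an error of order $\sqrt N$, while the noise adds to the cost a random linear term of the same order. This term leaves few near-optimal regions at every finer scale, so that one can zoom in until the optimal classification is determined. For subspace estimation, we obtain a similar gain and also determine the worst-case exponent. Table~\ref{tab} summarizes the results. The upper bounds use no complexity hypothesis, while the lower bounds are reductions from Max-SAT.

\begin{table}[ht]
\centering
\caption{Exponents of $N$ for the saturated squared loss, with $m=d_s(d-d_s)$.\label{tab}}
\begin{tabular}{lcccc}\toprule
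 & \citet{Lauer18} & Other work & This paper & Lower bound\\\midrule
Regression, noisy & $d+1$ & $d$ & $\max\{1,d/4\}$ (Thm.~\ref{thm:reg}) & $\max\{1,d/4\}$ (Thm.~\ref{thm:lowerreg})\\
Subspace, any data & $1+d(d+1)/2$ & $m+1$ & $m$ (Thm.~\ref{thm:sub}) & $m$ (Thm.~\ref{thm:lowersub})\\
Subspace, noisy & $1+d(d+1)/2$ & $m+1$ & $1+m/4$ (Thm.~\ref{thm:subnoisy}) & --\\\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation} Vectors and matrices are in bold, $\g e_a$ is the $a$th canonical vector and $\|\cdot\|$ is the Euclidean or spectral norm. We let $I=\{1,\dots,N\}$, $(t)_+=\max(t,0)$, and $\triangle$ denote the symmetric difference. Cubes are closed and axis-parallel. The symbol $\O$ hides factors depending on $d$ and on the constants in the assumptions, and $\Ot$ also hides powers of $\log N$. Time is the number of arithmetic operations and comparisons on real numbers. In this model, quantifier elimination and cylindrical algebraic decomposition take constant time for a bounded number of polynomials of bounded degree in a bounded number of variables \citep{Basu06}.

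\paragraph{Paper organization} Section~\ref{sec:pb} recalls the two problems. The algorithms are given in Section~\ref{sec:exact} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} discusses what remains open.

\section{Problem formulation}
\label{sec:pb}

For a threshold $\epsilon>0$, the saturated losses are $\ell_{p,\epsilon}(e)=\min(|e|,\epsilon)^p$ for $p\in\{1,2\}$ and $\ell_{0,\epsilon}(e)=\I{|e|\geq\epsilon}$. As in the algorithms of \citet{Lauer18}, a point is an inlier when its error is strictly below $\epsilon$. Dividing the data by $\epsilon$, we take $\epsilon=1$ throughout.

\subsection{Robust regression}

\begin{problem}[$\ell_{p,\epsilon}$-linear regression]\label{pb:reg}
Given $\{(\x_i,y_i)\}_{i=1}^N\subset\R^d\times\R$, find a global minimizer over $\w\in\R^d$ of
\[
J_p(\w)=\sum_{i=1}^N\ell_{p,1}(r_i(\w)),\qquad r_i(\w)=y_i-\w^T\x_i .
\]
\end{problem}

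We write $I_1(\w)=\{i\in I:|r_i(\w)|<1\}$, $J=J_2$ and $J^*=\min J$. The cost of a classification with inlier set $A\subseteq I$ is
\[
Q_A(\w)=\sum_{i\in A}r_i(\w)^2+N-|A|,
\]
and it satisfies
\begin{equation}\label{eq:Q}
Q_A(\w)-J(\w)=\sum_{i\in A\triangle I_1(\w)}|r_i(\w)^2-1|\geq0 .
\end{equation}
Hence $J=\min_AQ_A$ and the minimum $J^*$ is attained. Moreover, if $\w^*$ is a global solution and $A^*=I_1(\w^*)$, then $\w^*$ minimizes $Q_{A^*}$, and every minimizer of $Q_{A^*}$ is a global solution.

\subsection{Robust subspace estimation}

\begin{problem}[$\ell_{p,\epsilon}$-subspace estimation]\label{pb:sub}
Given $\{\x_i\}_{i=1}^N\subset\R^d$ and $1\leq d_s<d$, find a global minimizer, over the matrices $\g B\in\R^{d\times d_s}$ with $\g B^T\g B=\g I$, of
\[
J^S_p(\g B)=\sum_{i=1}^N\ell_{p,1}(r_i(\g B)),\qquad r_i(\g B)=\|(\g I-\g B\g B^T)\x_i\| .
\]
\end{problem}

The cost depends only on the projector $\g\Pi=\g B\g B^T$. Up to a permutation of the coordinates, every subspace is a graph $\{(\g z,\W\g z):\g z\in\R^{d_s}\}$ with $\W\in[-1,1]^{(d-d_s)\times d_s}$, as is seen by selecting a largest $d_s\times d_s$ minor of $\g B$ in absolute value and applying Cramer's rule. This gives $\binom d{d_s}$ charts. In each of them, $\g\Pi(\W)$ is a rational function with positive denominator $\det(\g I+\W^T\W)$. On the above cube, $\W=\g\Pi_{21}\g\Pi_{11}^{-1}$ is in turn a Lipschitz function of $\g\Pi$.

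We use the notation $I_1$, $J$, $J^*$, $Q_A$ for both problems, since~\eqref{eq:Q} and its consequences hold for both. The number of parameters is denoted by $m$, so that $m=d$ for Problem~\ref{pb:reg} and $m=d_s(d-d_s)$ for Problem~\ref{pb:sub}.

\section{Exact algorithms with a smaller exponent with respect to $N$}
\label{sec:exact}

The algorithms below are exact on all inputs. The next assumptions serve only to bound their expected running time, in the spirit of smoothed analysis \citep{Spielman04,Beier06}.

\begin{assumption}\label{ass:reg}
In Problem~\ref{pb:reg}, for some positive rational constants $\alpha,\beta,\gamma,\phi$:
\begin{itemize}
\item[a)] the $\x_i$ are deterministic, $\|\x_i\|_1\leq1$, and every slab $\{\x:|\g u^T\x|<\beta\}$ with $\|\g u\|=1$ contains at most $\alpha N$ of them;
\item[b)] the $y_i$ are independent and have densities bounded by $\phi$;
\item[c)] there is a $\w_0$ such that $\E J(\w_0)\leq(1-\alpha-8\gamma)N$.
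\end{itemize}
\end{assumption}

\begin{assumption}\label{ass:sub}
In Problem~\ref{pb:sub}, for some constants $R,\phi$, the $\x_i$ are independent, satisfy $\|\x_i\|\leq R$ and have densities bounded by $\phi$.
\end{assumption}

Conditions a) and c) ask that some model fit more points than a thin slab can hold. The laws of the $y_i$ can all be different, their values can be arbitrarily large, and several models can compete for the optimum. The remark after Theorem~\ref{thm:reg} derives a) and c) for i.i.d.\ data.

Two tools are common to both problems. The first is an enumeration procedure that needs no general position. It combines the standard perturbation technique of \citet{Basu06} with a sweep along curves.

\begin{proposition}\label{prop:enum}
Let $g_1,\dots,g_N$ be polynomials of bounded degree on $\R^m$ and $A(\w)=\{i:g_i(\w)<0\}$. In $\O(N^m\log N)$ time, one can
\begin{itemize}
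\item[i)] generate, with $\O(N^m)$ insertions and deletions in total, a sequence of $\O(N^m)$ subsets of $I$ that includes every $A(\w)$;
\item[ii)] find a $\w$ that maximizes $|A(\w)|$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\tilde g_i=g_i+\delta_i$ with $1\gg\delta_1\gg\dots\gg\delta_N>0$. The $\delta_i$ are handled symbolically. Every test below involves $\O(1)$ of the $\tilde g_i$, so it reduces to signs of polynomials of bounded degree in $\O(1)$ of the $\delta_i$, which are read from their dominant terms in constant time.

For $S\subseteq I$, the set $Z_S=\{\w:\tilde g_i(\w)=0,\ i\in S\}$ has dimension at most $m-|S|$, and is empty if $|S|>m$. Indeed, the values of the map $(g_i)_{i\in S}$ with a larger fiber form a semi-algebraic set of dimension less than $|S|$. This set lies in the zero set of a nonzero polynomial, which $(-\delta_i)_{i\in S}$ avoids.

Fix a set $A=A(\w)$. The closed set $K=\{\tilde g_i\leq0\text{ for }i\in A,\ \tilde g_i\geq0\text{ for }i\notin A\}$ contains $\w$. Take a point of $K$ at which the set $S$ of indexes of vanishing $\tilde g_i$ is maximal, and let $Y$ be its connected component in $Z_S$. By maximality, no other $\tilde g_i$ vanishes on $Y\cap K$. Thus $Y\cap K$ is both open and closed in $Y$, and $Y\subseteq K$. At any point of $Y$, the set $A$ is therefore the union of $\{i:\tilde g_i<0\}$ and of a subset of the at most $m$ indexes with $\tilde g_i=0$. So it suffices to visit a point in every component of every $Z_S$ and to try at most $2^m$ subsets there.

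For $|S|\leq m-2$, we compute $\O(1)$ such points and classify the indexes at each of them, for a total of $\O(N^{m-1})$ operations. For $|S|=m-1$, a cylindrical decomposition splits $Z_S$ into $\O(1)$ points and arcs, each arc being parametrized by one coordinate. The points, and one starting point per arc, are treated directly. Each $\tilde g_j$ with $j\notin S$ has $\O(1)$ zeros on an arc, and two such polynomials share no zero. We sort these zeros and visit them in order, with $\O(1)$ changes of label per step. This takes $\O(N\log N)$ time per set $S$, and also visits all points of the finite sets $Z_{S\cup\{j\}}$. Part~i) follows.

For ii), note that $\tilde g_i\leq0$ implies $g_i<0$. Hence a visited point with the largest number of indexes such that $\tilde g_i\leq0$ is optimal. It depends on $\O(1)$ of the $\delta_i$. Root bounds give in $\O(N)$ time numerical values for them that preserve the signs of all $g_i$ at this point.
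\end{proof}

With $g_i=r_i^2-1$, we can maintain the coefficients of $Q_A$ along the sequence and minimize each $Q_A$ in constant time. This solves Problem~\ref{pb:reg} for $p=2$ in $\O(N^d\log N)$ time, and will be our fallback.

The second tool states that a random linear term leaves few near-minimizers, whatever the function and the scale. It is a continuous counterpart of the isolation arguments of \citet{Beier06}, and the proof uses the change of variables of \citet{Minty62}.

\begin{proposition}\label{prop:tilt}
Let $0<s\leq1\leq t$, let $\Theta\subset\R^k$ be a cube of side $t$, and let $F$ be a real function on a set $U$ contained in another such cube. Let $\g\theta$ be a random vector with density at most $K$. Let $Z$ be the number of cells, in a fixed grid of side $s$, that contain a point $\w\in U$ with
\begin{equation}\label{eq:near}
F(\w)-\g\theta^T\w\leq F(\w')-\g\theta^T\w'+2s^2\quad\text{for all }\w'\in U.
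\end{equation}
Then $\E[Z\,\I{\g\theta\in\Theta}]\leq c_kKt^k$, where $c_k$ depends only on $k$.
\end{proposition}
\begin{proof}
If two pairs $(\w,\g\theta)$ and $(\w',\g\theta')$ of $U\times\Theta$ satisfy~\eqref{eq:near}, adding the two inequalities gives $(\g\theta-\g\theta')^T(\w-\w')\geq-4s^2$. Therefore,
\[
\|\w-\w'\|^2+\|\g\theta-\g\theta'\|^2\leq\|(\w+\g\theta)-(\w'+\g\theta')\|^2+8s^2 .
\]
Group these pairs according to the cell containing $\w+\g\theta$. There are $\O((t/s)^k)$ groups, each of diameter at most $s\sqrt{k+8}$. A group contributes $\O(1)$ to $Z$, and it does so only if $\g\theta$ falls in a fixed ball of radius $\O(s)$, which has probability $\O(Ks^k)$.
\end{proof}

We also use two known probabilistic results. First, for independent data and with $\bar J=\E J$, there is a constant $c=c(d)$ such that
\begin{equation}\label{eq:vc}
\Pr\left(\sup|J-\bar J|>c\sqrt{N\log N}+t\right)\leq e^{-2t^2/N}\qquad(t>0,\ N\geq2),
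\end{equation}
where the supremum is over all models. Indeed, $\min(r^2,1)=\int_0^1\I{r^2\geq v}\,dv$, and the sets of data with $r^2\geq v$ have a bounded Vapnik--Chervonenkis dimension. Symmetrization, Sauer's lemma and the bounded differences inequality, which do not require identical distributions, then give~\eqref{eq:vc} \citep{Boucheron13}. Second, by Theorem~1 of \citet{Bobkov14}, if $t$ independent random vectors of $\R^k$ have densities at most $K$, then
\begin{equation}\label{eq:bc}
\text{their sum has a density at most }K(e/t)^{k/2}.
\end{equation}

\subsection{$\ell_{2,\epsilon}$-linear regression}

Rescaling $\w$, we can always assume $\|\x_i\|_1\leq1$. Call an index $i$ \emph{$\rho$-ambiguous at $\w$} if $\big||r_i(\w)|-1\big|\leq\rho\|\x_i\|_1$. The first lemma shows that, near a global solution, misclassifying the ambiguous points has only a second-order cost. It holds for all data.

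\begin{lemma}\label{lem:ambiguous}
Let $\w^*$ be a global solution, $0<\rho\leq1/2$ and $\|\w-\w^*\|_\infty\leq\rho$. If all indexes in $A\triangle I_1(\w^*)$ are $\rho$-ambiguous at $\w^*$, then $Q_A(\w)\leq J^*+2^{d+5}N\rho^2$.
\end{lemma}
\begin{proof}
Let $A^*=I_1(\w^*)$, let $B$ be the set of $\rho$-ambiguous indexes at $\w^*$, and let $t_i=\rho\|\x_i\|_1\leq1/2$. Since $\w^*$ minimizes the quadratic $Q_{A^*}$,
\begin{equation}\label{eq:quad}
Q_{A^*}(\w')\leq J^*+N\|\w'-\w^*\|_\infty^2\quad\text{for all }\w'.
\end{equation}
At each of the $2^d$ corners $\w'\in\w^*+\{-2\rho,2\rho\}^d$, this and~\eqref{eq:Q} give
\[
\sum_{i\in A^*\triangle I_1(\w')}|r_i(\w')^2-1|\leq4N\rho^2 .
\]
Let $i\in B$ with $t_i>0$. Both values $r_i(\w^*)\pm2t_i$ are taken at corners. If $i\in A^*$, some corner thus has $|r_i|\geq1+t_i$, and otherwise some corner has $|r_i|\leq1-t_i$. In both cases, $i$ contributes at least $t_i$ to the sum for that corner. Hence $\sum_{i\in B}t_i\leq2^{d+2}N\rho^2$.

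Finally, for $i\in B$ we have $\big||r_i(\w)|-1\big|\leq2t_i\leq1$, so $|r_i(\w)^2-1|\leq6t_i$. Thus $Q_A(\w)\leq Q_{A^*}(\w)+6\sum_{i\in B}t_i$, and~\eqref{eq:quad} concludes.
\end{proof}

This tolerance allows us to process a whole grid at a polylogarithmic cost per point. We use a multiscale rounding, as in the fast Radon transform of \citet{Brady98} and in approximate halfspace range searching \citep{Fonseca10}.

\begin{lemma}\label{lem:grid}
Divide a cube of side $s$ into $2^{Ld}$ equal cells and assume that $\rho_0=d(L+1)2^{-L}s<1$. In $(N+2^{Ld})(L+\log N)^{\O(1)}$ time, one can compute for every cell center $\w$ a value $Q_A(\w)$, where $A$ depends on $\w$ and all indexes in $A\triangle I_1(\w)$ are $\rho_0$-ambiguous at $\w$.
\end{lemma}
\begin{proof}
Points with $\x_i=\g0$ have a constant loss and are set aside. For $\sigma=\pm1$, give the halfspace $\{\sigma r_i\geq1\}$ the weight $1-r_i^2$, a polynomial stored through its $\O(1)$ coefficients. Then $J(\w)$ is obtained by adding to $\sum_ir_i^2$ the weights of the halfspaces containing $\w$ and evaluating at $\w$. Take the side of a cell as the unit of length, and write each halfspace as $\{g\geq0\}$ with $g=2^L(\sigma r_i-1)/(s\|\x_i\|_\infty)$, so that $\|\nabla g\|_\infty=1$.

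We traverse the tree of dyadic subcubes. A node of side $t\in\{2^L,\dots,2,1\}$ and center $\g c$ receives an accumulated weight and a list of weighted affine functions, and proceeds as follows.
\begin{enumerate}
\item A function with $|g(\g c)|>dt/2$ has a constant sign on the node. It is removed, and its weight is accumulated if the sign is positive.
\item For the other functions, $g(\g c)$ is rounded to the nearest integer and each coordinate of $\nabla g$ to the nearest multiple of $1/t$. This preserves $\|\nabla g\|_\infty=1$ and changes $g$ by at most $1/2+d/4\leq d$ on the node.
\item Identical functions are merged and their weights are added. The result is passed to the children. At a leaf, the weights of the functions with $g(\g c)\geq0$ are accumulated instead.
\end{enumerate}
After Step~2, there are $\O(t)$ possible values at $\g c$ and $\O(t^{d-1})$ possible gradients, so each child receives $\O(t^d)$ functions. There are $(2^L/t)^d$ nodes of side $t$. The lists thus have total size $\O(2^{Ld})$ on each level below the root. Rounding by binary search and merging by sorting give the stated time.

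At a cell center $\w$, the decision made for an original halfspace is the sign of a number within $d(L+1)$ of $g(\w)$. It can be wrong only if $|\sigma r_i(\w)-1|\leq\rho_0\|\x_i\|_\infty$, in which case $i$ is $\rho_0$-ambiguous. Since $\rho_0<1$, the two halfspaces of an index are never both accumulated. The computed value is therefore $Q_A(\w)$, where $A$ consists of the indexes with neither halfspace accumulated.
\end{proof}

\begin{proposition}\label{prop:V}
For a cube $C$ of side $s\leq1$, one can compute in $\Ot(N+N^{d/4})$ time a number $V(C)\geq\min_CJ$ such that $V(C)\leq J^*+s^2\sqrt N$ whenever $C$ contains a global solution.
\end{proposition}
\begin{proof}
Take the least $L$ with $2^L/(L+1)\geq2^{d+4}dN^{1/4}$, so that $2^L=\O(N^{1/4}\log N)$ and $\rho_0\leq2^{-d-4}sN^{-1/4}$. Let $V(C)$ be the least of the values given by Lemma~\ref{lem:grid}. By~\eqref{eq:Q}, $V(C)\geq\min_CJ$.

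Let $\w^*\in C$ be a global solution and $\w$ the center of its cell, so that $\|\w-\w^*\|_\infty\leq\rho_0$. An index that is not $2\rho_0$-ambiguous at $\w^*$ has the same label at $\w$ and is not $\rho_0$-ambiguous there. Lemma~\ref{lem:ambiguous} thus applies with $\rho=2\rho_0$ and gives $V(C)\leq J^*+2^{d+7}N\rho_0^2\leq J^*+s^2\sqrt N$.
\end{proof}

It remains to find where to start in the unbounded parameter space. Call a \emph{frame} a set of $d$ indexes whose vectors $\x_i$ have a determinant of absolute value at least $\beta^d$. Any set that is not contained in a slab of Assumption~\ref{ass:reg}a) includes a frame: pick each vector at distance at least $\beta$ from a linear hyperplane containing the previous ones.

\begin{lemma}\label{lem:start}
There is an $\O(N)$-time procedure that either fails or returns $\O(1)$ unit cubes covering all $\w$ with $|I_1(\w)|\geq(\alpha+3\gamma)N$. It does not fail under Assumption~\ref{ass:reg}a).
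\end{lemma}
\begin{proof}
The sets $\{i:|h_0y_i+\g h^T\x_i|<t\}$ are cut out by slabs of $\R^{d+1}$. One can therefore compute deterministically in $\O(N)$ time a $\gamma$-approximation for them, i.e., a subset $S\subseteq I$ of constant size in which each of these sets has the same frequency as in $I$ up to $\gamma$ \citep{Chazelle96}. We check in constant time that every subset of $S$ with at least $(\alpha+2\gamma)|S|$ elements includes a frame, and fail otherwise. Under Assumption~\ref{ass:reg}a), a slab holds at most $(\alpha+\gamma)|S|$ elements of $S$, so the check succeeds.

If it succeeds and $|I_1(\w)|\geq(\alpha+3\gamma)N$, then $I_1(\w)\cap S$ includes a frame. By Cramer's rule, $\w$ is within $\O(\beta^{-d})$ of the model that interpolates this frame. We cover these neighborhoods for all frames in $S$.
\end{proof}

Algorithm~\ref{alg} puts these steps together. Its pruning rule uses a bound that is valid only for cubes containing a global solution, an idea called quasi branch-and-bound by \citet{Dym19}.

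\begin{algorithm}[ht]
\caption{Exact minimization of the saturated squared loss\label{alg}}
\begin{algorithmic}[1]
\STATE Let $\mathcal C$ be the list of cubes of Lemma~\ref{lem:start} (or fail), and $s_0$ the largest power of two with $s_0\leq N^{-4}$.
\FOR{$s=1,1/2,1/4,\dots,s_0$}
\STATE Compute $V(C)$ for all $C\in\mathcal C$, and let $V_{\min}$ be the least value.
\STATE Delete the cubes with $V(C)>V_{\min}+s^2\sqrt N$.
\STATE If $s>s_0$, replace each remaining cube by its $2^d$ subcubes of side $s/2$.
\ENDFOR
\FORALL{$C\in\mathcal C$, with center $\g c$}
\STATE Let $B=\{i:\big||r_i(\g c)|-1\big|\leq s_0\}$, and fail if $|B|\geq2d$.\label{st:B}
\STATE Minimize $Q_A$ over all models, for every $A$ with $A\triangle I_1(\g c)\subseteq B$.
\ENDFOR
\STATE Fail if the least minimum found exceeds $(1-\alpha-3\gamma)N$.\label{st:check}
\RETURN a model attaining this minimum.
\end{algorithmic}
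\end{algorithm}

\begin{theorem}\label{thm:reg}
Run Algorithm~\ref{alg} and the fallback in alternating steps, until one of them returns a model. This solves Problem~\ref{pb:reg} with $p=2$ on every input in $\O(N^d\log N)$ time. Under Assumption~\ref{ass:reg}, the expected time is $\Ot(N+N^{d/4})$.
\end{theorem}
\begin{proof}
\emph{Exactness.} Suppose that Algorithm~\ref{alg} returns a model. By Line~\ref{st:check}, $J^*\leq(1-\alpha-3\gamma)N$, so a global solution $\w^*$ has at least $(\alpha+3\gamma)N$ inliers and lies in an initial cube. Since $V_{\min}\geq J^*$, Proposition~\ref{prop:V} shows that a cube containing $\w^*$ is never deleted. On a final cube, the indexes outside $B$ have constant labels. Hence $A=I_1(\w^*)$ is tried and the returned model is optimal.

Now let Assumption~\ref{ass:reg} hold and $N$ be large. Thanks to the fallback, events of probability $\O(N^{-d})$ contribute only $\O(\log N)$ to the expected time. We call them negligible.

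\emph{Failures are negligible.} By~\eqref{eq:vc}, the event $\mathcal E=\{\sup|J-\bar J|\leq\gamma N\}$ has a negligible complement. On $\mathcal E$, we have $J^*\leq(1-\alpha-7\gamma)N$. So the initial cubes contain a global solution, and only Line~\ref{st:B} can fail. If it does, there are $2d$ indexes, signs $\sigma_i$ and a vector $\g c$ with $|y_i-\sigma_i-\g c^T\x_i|\leq s_0$.

Fix the indexes and the signs. Among these $\x_i$, choose a basis of their span with maximal volume. Each of the at least $d$ other vectors is a combination $\x_i=\sum_ja_{ij}\x_j$ of the basis with $|a_{ij}|\leq1$. Then $y_i-\sigma_i$ must be within $(d+1)s_0$ of $\sum_ja_{ij}(y_j-\sigma_j)$. Conditionally on the outputs of the basis, this happens for all these $i$ with probability $\O(s_0^d)$. A union bound gives $\O(N^{2d}s_0^d)=\O(N^{-2d})$.

\emph{Localization.} Call $\w$ \emph{$s$-good} if $J(\w)\leq J^*+2s^2\sqrt N$. On $\mathcal E$, we have $V_{\min}\leq J^*+s^2\sqrt N$, so every cube that survives round $s$ contains an $s$-good point. Still on $\mathcal E$, all $s$-good points belong to the deterministic set
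\[
\Omega=\{\w:\bar J(\w)\leq(1-\alpha-5\gamma)N\}.
\]
Lemma~\ref{lem:start}, applied to any one outcome in $\mathcal E$, shows that $\Omega$ is covered by $\O(1)$ unit cubes. We can thus fix a deterministic cover of $\Omega$ by $\O(1)$ sets $U=\{\w:\|\w-\w_U\|_\infty\leq\gamma\}$ with $\w_U\in\Omega$.

\emph{The random linear term.} Fix such a set $U$, and define
\[
\pi_i=\Pr(|r_i(\w_U)|<1-\gamma),\qquad D=\{i:\pi_i\geq\gamma\text{ and }|r_i(\w_U)|<1-\gamma\}.
\]
Since $(1-r^2)_+\leq\I{|r|<1-\gamma}+2\gamma$ and $\w_U\in\Omega$, we have $\sum_i\pi_i\geq(\alpha+3\gamma)N$, and so $\E|D|\geq(\alpha+2\gamma)N$. By Hoeffding's inequality, $|D|\geq(\alpha+\gamma)N$ outside a negligible event.

Condition on such a set $D$ and on $(y_i)_{i\notin D}$, but not on $\mathcal E$. The $y_i$ with $i\in D$ remain independent, lie in fixed intervals of length $2$ and have densities at most $\phi/\gamma$. They are inliers everywhere on $U$. Hence, for $\w\in U$,
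\begin{equation}\label{eq:tilt}
\frac{J(\w)}{\sqrt N}=F(\w)-\g\theta^T\w+\frac1{\sqrt N}\sum_{i\in D}y_i^2,\qquad\g\theta=\frac2{\sqrt N}\sum_{i\in D}y_i\x_i,
\end{equation}
where the function $F$ is fixed by the conditioning.

We can remove frames from $D$ as long as more than $\alpha N$ indexes are left, which yields at least $\gamma N/d$ disjoint frames. Over a frame, $\sum y_i\x_i$ has a density at most $(\phi/(\gamma\beta))^d$. By~\eqref{eq:bc}, and because adding an independent vector cannot increase the maximum of a density, $\g\theta$ has a density $\O(1)$. By Hoeffding's inequality, outside a negligible event, $\g\theta$ lies in a cube $\Theta$ of side $\O(\sqrt{\log N})$ centered at its conditional mean.

\emph{Counting.} By~\eqref{eq:tilt}, the $s$-good points of $U$ satisfy~\eqref{eq:near}. Apply Proposition~\ref{prop:tilt} and sum over the sets $U$. Outside the negligible events, the expected number of cells of side $s$ containing an $s$-good point is $\O(\log^{d/2}N)$. Each cell meets $\O(1)$ cubes of $\mathcal C$, so the same bound holds for the survivors of round $s$. There are $\O(\log N)$ rounds, each cube costs $\Ot(N+N^{d/4})$ by Proposition~\ref{prop:V}, and each final cube costs $\O(N)$.
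\end{proof}

\paragraph{Remark} The expected time bound holds for i.i.d.\ data from any fixed distribution such that $\x$ is bounded, $\Pr(\g u^T\x=0)=0$ for all $\g u\neq\g0$, and $y$ has a uniformly bounded density given $\x$. This allows an intercept and any fraction of outliers below one. To see it, rescale so that $\|\x\|_1\leq1$. A model $\w_0$ interpolating a point of the support with $\x\neq\g0$ has an expected loss at most $1-10\gamma$ for some $\gamma>0$. Set $\alpha=\gamma$. By compactness of the sphere, there is a $\beta$ for which all slabs have probability at most $\alpha/2$. By the Vapnik--Chervonenkis and Hoeffding inequalities, Assumption~\ref{ass:reg} then holds conditionally on the $\x_i$, except with exponentially small probability.

The constants need not be known either. Since every returned model is optimal, one can interleave the runs for all rational triples $(\alpha,\beta,\gamma)$, giving the $j$th one a share $2^{-j}$ of the time.

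\subsection{$\ell_{p,\epsilon}$-subspace estimation}

We begin with the worst case. Working in the charts of Section~\ref{sec:pb} avoids both the lifting to dimension $d(d+1)/2$ and any assumption of general position.

\begin{theorem}\label{thm:sub}
Let $m=d_s(d-d_s)$. For $p\in\{0,2\}$, Problem~\ref{pb:sub} can be solved on every input in $\O(N^m\log N)$ time. For $p=1$, it can be solved in $\O(N^{m+c})$ time if the non-saturated subproblem can be solved in $\O(N^c)$ time with $c\geq1$.
\end{theorem}
\begin{proof}
In each chart, apply Proposition~\ref{prop:enum} to $g_i(\W)=\det(\g I+\W^T\W)(r_i(\W)^2-1)$. Part~ii) settles $p=0$. For $p=2$, maintain $|A|$ and $\sum_{i\in A}\x_i\x_i^T$ along the sequence. The minimum of $Q_A$ is $N-|A|$ plus the sum of the $d-d_s$ least eigenvalues of this matrix, so two such minima are compared in constant time. The leading eigenvectors for the best $A$ give a solution. For $p=1$, solve the subproblem for each $A$ and keep the subspace of least saturated cost.
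\end{proof}

On noisy data, Proposition~\ref{prop:tilt} applies again, because the squared errors are affine in $\g\Pi$.

\begin{theorem}\label{thm:subnoisy}
There is a deterministic algorithm that solves Problem~\ref{pb:sub} with $p=2$ on every input in $\O(N^m\log N)$ time, and whose expected time under Assumption~\ref{ass:sub} is $\Ot(N^{1+m/4})$.
\end{theorem}
\begin{proof}
\emph{Algorithm.} Let $R\geq1$ bound the $\|\x_i\|$. Let $\kappa=\kappa(d)\geq1$ bound the first two derivatives of $\g\Pi(\W)$ on $[-1,1]^m$ in all directions of unit $\ell_\infty$-norm. At a global solution $\W^*$ in this cube, the gradient of $Q_{I_1(\W^*)}$ vanishes. Thus, on the cube,
\[
J(\W)\leq J^*+\kappa R^2N\|\W-\W^*\|_\infty^2 .
\]
Divide a cube $C$ into $\lceil\kappa RN^{1/4}\rceil^m$ equal cells and let $V(C)$ be the least value of $J$ at their centers. This number satisfies the two inequalities of Proposition~\ref{prop:V} and costs $\O(N^{1+m/4})$ operations.

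Run Algorithm~\ref{alg} with $m$ in place of $d$, starting from the unit cubes that tile $[-1,1]^m$ in all charts. Use the threshold $\kappa Rs_0$ in Line~\ref{st:B}, omit Line~\ref{st:check}, and take Theorem~\ref{thm:sub} as the fallback. Exactness follows as before.

\emph{Expected time.} Events of probability $\O(N^{-m})$ are now negligible. For a fixed center $\g c$, the points of the ball of radius $R$ that pass the test of Line~\ref{st:B} form a set of volume $\O(s_0)$. There are $\O(s_0^{-m})$ possible centers, so a failure has probability $\O(s_0^{-m}(Ns_0)^{2m})=\O(N^{-2m})$.

A uniformly random subspace passes within $1/2$ of any given point of this ball with probability bounded below. Hence $\min\bar J\leq(1-8\gamma)N$ for some constant $\gamma>0$. Define $\mathcal E$, $\Omega$ and $D$ as in the proof of Theorem~\ref{thm:reg}, with $\alpha=0$ and a cover of $\Omega$ by $\O(1)$ sets of projectors $U=\{\g\Pi:\|\g\Pi-\g\Pi_U\|\leq\gamma/R\}$. Again, $|D|\geq\gamma N$ outside a negligible event. Given $D$ and the other points, the $\x_i$ with $i\in D$ are independent, have densities at most $\phi/\gamma$ and are inliers on all of $U$. So, on $U$ and up to a term independent of $\g\Pi$,
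\[
J/\sqrt N=F(\g\Pi)-\operatorname{tr}(\g\theta\g\Pi),\qquad\g\theta=N^{-1/2}\sum_{i\in D}\x_i\x_i^T .
\]
The joint density of $d+1$ of these points is at most a constant times the standard Gaussian density. The sum of their matrices $\x_i\x_i^T$ thus has a density at most a constant times the Wishart density with $d+1$ degrees of freedom. The latter is proportional to $e^{-\operatorname{tr}(\cdot)/2}$ on positive definite matrices, hence bounded. By~\eqref{eq:bc}, $\g\theta$ has a density $\O(1)$ on the space of symmetric matrices, and Hoeffding's inequality confines it to a cube of side $\O(\sqrt{\log N})$.

Proposition~\ref{prop:tilt} with $k=d(d+1)/2$ now gives $\Ot(1)$ cells containing an $s$-good projector, in expectation and outside negligible events. Since $\W$ is a Lipschitz function of $\g\Pi$, each cell accounts for $\O(1)$ cubes. Summing over the $\O(\log N)$ rounds completes the proof.
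\end{proof}

\section{Lower bounds}
\label{sec:lower}

We now show that the exponents in Theorems~\ref{thm:reg} and~\ref{thm:sub} are optimal under the following hypothesis. Max-SAT asks whether some Boolean assignment violates at most a given number of clauses.

\begin{hypothesis}\label{hyp}
For every $\eta>0$, there is a $c$ such that no bounded-error randomized algorithm solves Max-SAT with $n$ variables and $n^c$ clauses of arbitrary width in $\O(2^{(1-\eta)n})$ time.
\end{hypothesis}

This is implied by the same statement for the satisfiability of such formulas. Unbounded width matters, since subexponential algorithms have recently been announced for bounded width \citep{OpenAI26}. To our knowledge, they leave Hypothesis~\ref{hyp} open. The hypothesis is understood in the machine model of the algorithms being ruled out, with access to uniform random numbers. Both constructions below tolerate rounding to $\O(\log N)$ bits.

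The first step encodes a formula by periodic conditions on rank-one linear forms. It uses the Chebyshev approximation of a clause \citep{Nisan94} and Chinese remaindering, a tool of other fine-grained reductions \citep[e.g.,][]{Williams18}. In the plane, the resulting problem is close to the GeomBase problems of \citet{Gajentaan95} and \citet{Fischer26}.

\begin{lemma}\label{lem:crt}
Fix $d_1,d_2\geq1$ and let $m=d_1d_2$. From a Max-SAT instance with $n$ variables and polynomially many clauses, one can compute in $2^{o(n)}$ time
\begin{itemize}
\item integers $M=2^{n/m+o(n)}$ and $k,T,P\leq2^{o(n)}$,
\item forms $s_j(\W)=\g u_j^T\W\g v_j$ on $\R^{d_1\times d_2}$, $j\leq T$, with nonzero $\g u_j,\g v_j$ having entries in $\{0,\dots,P\}$,
\item sets $G_j\subseteq\Z$ with periods $P_j\leq P$,
\end{itemize}
such that the following holds with $\lambda=1/(4mP^2)$. For a positive instance, some $\W$ with entries in $\{0,\dots,M\}$ satisfies $s_j(\W)\in G_j$ for all but at most $k$ indexes $j$. For a negative instance, every real $\W$ satisfies $\dist(s_j(\W),G_j)\geq\lambda$ for at least $k+1$ indexes $j$.
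\end{lemma}
\begin{proof}
Let $n$ be large, $\Delta=\lceil n^{2/3}\rceil$, and $\mathcal T$ the Chebyshev polynomial of degree $\Delta$. If a clause has $z\in\{0,\dots,n\}$ true literals, the ratio $\mathcal T((n+1-z)/n)/\mathcal T(1+1/n)$ equals $1$ for $z=0$ and has absolute value $e^{-\Omega(n^{1/6})}$ otherwise. The sum of these ratios is thus within less than $1/2$ of the number of violated clauses.

Clearing denominators gives a multilinear integer polynomial of degree at most $\Delta$ whose coefficients have total absolute value $2^{\O(\Delta\log n)}=2^{o(n)}$. Write $-\mu=(1-\mu)-1$ for the monomials $\mu$ with negative coefficients, and repeat terms according to their coefficients. The question becomes whether some assignment sets at most $k$ of the functions $f_j$ to $1$, where the $f_j$ are $2^{o(n)}$ Boolean functions, each depending on between $1$ and $\Delta$ variables. We may assume that $k$ is nonnegative and less than their number.

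Split the variables into $\lceil n/b\rceil$ blocks of at most $b=\lceil\log_2n\rceil$ variables, and distribute the blocks evenly among the $m$ entries of $\W$. By the prime number theorem, the blocks can be given distinct primes in $(2^b,2^{b+2})$. An integer matrix $\W$ encodes an assignment: a block with prime $\pi$ and entry $(a,a')$ reads the last bits of $W_{aa'}\bmod\pi$. By the Chinese remainder theorem, every assignment has an encoding with entries between $0$ and $M=2^{(b+2)\lceil n/(mb)\rceil}=2^{n/m+o(n)}$.

Let $P_j\leq P=(8n)^\Delta$ be the product of the primes of the blocks on which $f_j$ depends. Choose $\g u_j\equiv\g e_a$ and $\g v_j\equiv\g e_{a'}$ modulo each such prime $\pi$, where $(a,a')$ is the entry of its block. Then $s_j(\W)\equiv W_{aa'}\pmod\pi$, so $s_j(\W)\bmod P_j$ determines $f_j$. Let $G_j$ be the set of integers for which it gives $f_j=0$. Finally, for each entry, add $k+1$ copies of the form $W_{aa'}$ with the set $\Z$.

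The positive case is clear. In the negative case, if an entry of $\W$ is at distance at least $\lambda$ from $\Z$, its $k+1$ copies suffice. Otherwise, rounding $\W$ changes each $s_j$ by at most $mP^2\lambda=1/4$. The rounded matrix has $s_j\notin G_j$ for at least $k+1$ indexes, and for these $\dist(s_j(\W),G_j)\geq3/4$.
\end{proof}

\subsection{Regression with noisy outputs}

Here the sets $G_j$ are encoded by oscillations of the output densities. For $d\leq4$, Theorem~\ref{thm:reg} already gives near-linear time.

\begin{theorem}\label{thm:lowerreg}
Let $d\geq5$. There are constants $\alpha,\beta,\gamma,\phi$ for which, under Hypothesis~\ref{hyp}, no algorithm solves Problem~\ref{pb:reg} with $p=2$ in expected time $\O(N^{d/4-\eta})$, $\eta>0$, on all data satisfying Assumption~\ref{ass:reg}.
\end{theorem}
\begin{proof}
\emph{Construction.} Apply Lemma~\ref{lem:crt} with $d_1=1$, $d_2=d$, and write $\W=M\w^T$. Let $K_j$ be the least multiple of $P_j$ with $K_j\geq4dP^2M$. Define $\g a_j$ by $\g a_j^T\w=s_j(\W)/K_j$, so that $\|\g a_j\|_1\leq1/4$, and let $h=\lambda/\max_jK_j=2^{-n/d+o(n)}$.

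Let $\psi(t)=c_0t(1-t^2)_+^4$, with a constant $c_0>0$ such that $|\psi'''|\leq1/4$. On $[-1,1]$, we have $\psi'(t)=c_0(1-t^2)^3(1-9t^2)\leq c_0=\psi'(0)$. Define
\[
b_j(\xi)=h^3\sum_{t\in G_j,\ |t|\leq K_j/4}\psi\left(\frac{\xi-t/K_j}h\right).
\]
The terms have disjoint supports in $[-1/2,1/2]$. Hence $\frac14\I{|y|\leq2}+b_j'''(y-1)$ is a probability density bounded by $1/2$.

Set $N=\lceil n^2T^2h^{-4}\rceil=2^{4n/d+o(n)}$. For each $j$, create $N'=\lfloor N/(20T)\rfloor$ points with input $\g a_j$ and outputs drawn independently from this density, by rejection sampling. The remaining points have independent outputs uniform on $[-2,2]$. Their inputs cycle through $20d$ fixed vectors of unit $\ell_1$-norm, any $d$ of which are linearly independent.

\emph{Expected cost.} With a uniform output, the expected loss $\ell(\xi)$ of a prediction $\xi$ is at least $2/3$, with equality for $|\xi|\leq1$. Integrating by parts twice,
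\[
\int_{-1}^1b_j'''(\xi+t-1)(1-t^2)\,dt=2b_j'(\xi)+2b_j'(\xi-2)-2b_j(\xi)+2b_j(\xi-2).
\]
A point of type $j$ therefore has the expected loss $\ell(\xi)-2[b_j'(\xi)+b_j'(\xi-2)]+\O(h^3)$ at $\xi=\g a_j^T\w$. The bracket is at most $c_0h^2$, with equality if $s_j(\W)\in G_j$ and $\w\in[0,1]^d$. It vanishes if $\dist(s_j(\W),G_j)\geq\lambda$, since $hK_j\leq\lambda$ and $G_j+2K_j=G_j$. Consequently,
\begin{align*}
\inf\bar J&\leq\tfrac23N-2c_0h^2N'(T-k)+\O(Nh^3)&&\text{for a positive instance},\\
\inf\bar J&\geq\tfrac23N-2c_0h^2N'(T-k-1)-\O(Nh^3)&&\text{for a negative one}.
\end{align*}
As $hT\to0$, the gap is of order $Nh^2/T\geq n\sqrt N$. By~\eqref{eq:vc}, $\sup|J-\bar J|=\O(\sqrt{nN})$ with probability tending to one. Thus $J^*$ decides the instance.

\emph{Assumption~\ref{ass:reg}.} For a small enough $\beta=\beta(d)$, a slab contains at most $d-1$ of the fixed vectors, hence at most $N/20+(d-1)\lceil N/(20d)\rceil\leq N/10$ inputs for large $N$. Also, $\bar J(\g0)=(2/3+o(1))N\leq0.7N$. So the assumption holds with $\alpha=1/10$, $\gamma=1/40$ and $\phi=1/2$.

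An algorithm as in the statement, stopped after ten times its expected time bound, would solve Max-SAT with bounded error in $2^{o(n)}(2^{4n/d}+2^{(1-4\eta/d)n})$ time.
\end{proof}

\subsection{Subspace estimation}

The loss of a point depends on the norm of a residual vector, rather than on one linear form. We isolate the forms $s_j$ by placing points close to the saturation threshold.

\begin{theorem}\label{thm:lowersub}
Let $p\in\{0,2\}$ and $m=d_s(d-d_s)\geq2$. Under Hypothesis~\ref{hyp}, no algorithm solves Problem~\ref{pb:sub} in $\O(N^{m-\eta})$ time with $\eta>0$, even for points in general position.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:crt} with $d_1=d-d_s$ and $d_2=d_s$. Let $\mathcal B=[0,M]^{d_1\times d_2}$ and $K=mP^2M$, which bounds the $|s_j|$ on $\mathcal B$. Below, $\O^*$ hides factors polynomial in $M$ and independent of a parameter $\tau$. We take $\tau=M^{-C}$ for a large enough constant $C$.

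\emph{Linearization.} Associate with $\W$ the subspace $\mathcal L(\W)=\{(\g z,\tau^3\W\g z)\}$, and with a pair $(\g a,\g c)\in\R^{d_2}\times\R^{d_1}$ the data point $(\tau^{-3}\g a,\g c)$. Their squared distance is
\begin{equation}\label{eq:dist}
(\g c-\W\g a)^T(\g I+\tau^6\W\W^T)^{-1}(\g c-\W\g a).
\end{equation}
We will use $N_1=M2^{o(n)}$ pairs. We add $N_1+1$ copies of each \emph{anchor} $(\tau^{-1}\g e_a,\g0)$, $a\leq d_s$. Since $\mathcal L(\g0)$ costs at most $N_1$, all anchors are inliers of an optimal subspace. That subspace then contains a vector within $\tau$ of each $(\g e_a,\g0)$, so it equals $\mathcal L(\W)$ with $\|\tau^3\W\|=\O(\tau)$. For such a $\W$, the value of~\eqref{eq:dist} is $(1-\O(\tau^2))\|\g c-\W\g a\|^2$. For $\W\in\mathcal B$, the anchors are at distance $\O^*(\tau^2)$.

Given $g(\W)=t-\g u^T\W\g v$ with $\g u\neq\g0$, the \emph{hinge} of $g$ is the pair $\g a=\tau\|\g u\|\g v$, $\g c=(1+\tau t)\g u/\|\g u\|$. It satisfies
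\begin{equation}\label{eq:hinge}
\|\g c-\W\g a\|^2=1+2\tau g(\W)+\tau^2\big\|t\g u/\|\g u\|-\|\g u\|\W\g v\big\|^2 .
\end{equation}
The last term is nonnegative everywhere, and it is $\O^*(\tau^2)$ on $\mathcal B$ for the hinges used below. Let $H$ denote their number.

\emph{Case $p=0$.} For each $j$ and $t\in G_j\cap[-K,K]$, take the two hinges of $g=\pm(s_j-t)-\lambda/2$. For a positive instance and the integer matrix $\W$ of Lemma~\ref{lem:crt}, \eqref{eq:hinge} shows that at least one of the two is an inlier, and that both are if $s_j(\W)=t$. This gives at least $H/2+T-k$ inliers among the hinges.

For a negative instance and an optimal $\mathcal L(\W)$, an inlier hinge has $g(\W)<\lambda/2$. Both hinges are thus inliers only if $|s_j(\W)-t|<\lambda$. This holds for at most one $t$ per index $j$ and for at most $T-k-1$ indexes. So at most $H/2+T-k-1$ hinges are inliers, and the optimal cost decides the instance.

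\emph{Case $p=2$.} By Lagrange's identity,
\[
\|\g u\|^2\|\W\g v\|^2=(\g u^T\W\g v)^2+\sum_{a<a'}\big((u_a\g e_{a'}-u_{a'}\g e_a)^T\W\g v\big)^2 .
\]
For each $(\g u_j,\g v_j)$ with $j\leq T$, append the nonzero forms of the last sum to the list of forms, with the set $G=\Z$. They also have integer coefficients and are bounded by $K$ on $\mathcal B$. Summing over the extended list, define
\[
\Psi(\W)=\sum_j\ \min_{t\in\Z,\,|t|\leq K}\left[(s_j(\W)-t)^2+\lambda^2\I{t\notin G_j}\right].
\]
For a positive instance, $\Psi\leq k\lambda^2$ at some point of $\mathcal B$. For a negative one, $\Psi\geq(k+1)\lambda^2$ everywhere.

The sequence $l_t=t^2-2ts_j+\lambda^2\I{t\notin G_j}$ is convex in $t$, since its second differences are at least $2-2\lambda^2$. Therefore,
\[
\min_{|t|\leq K}l_t=l_0+\sum_{t=1}^K\big[\min(0,l_t-l_{t-1})+\min(0,l_{-t}-l_{1-t})\big].
\]
It follows that
\[
\Psi(\W)=\Psi_0+\sum_{j\leq T}\|\g u_j\|^2\|\W\g v_j\|^2+\sum_{i=1}^H\min(0,g_i(\W)),
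\]
with a constant $\Psi_0=\O^*(1)$ and $H=M2^{o(n)}$ functions $g_i$, each equal to $\pm2s_j$ plus a constant of size $\O(K)$.

Take the hinges of the $g_i$ and, for each $j\leq T$, $H+1$ copies of the pair $(\sqrt{2\tau/(H+1)}\,\|\g u_j\|\g v_j,\g0)$. Consider the sum of $\min(\|\g c-\W\g a\|^2,1)$ over all pairs. If one of the repeated pairs saturates, it is at least $H+1$. Otherwise, by~\eqref{eq:hinge}, it is at least $H+2\tau(\Psi(\W)-\Psi_0)$. On $\mathcal B$, it equals this expression up to $\O^*(\tau^2)$. By the linearization step,
\begin{align*}
J^*&\leq H+2\tau(k\lambda^2-\Psi_0)+\O^*(\tau^2)&&\text{for a positive instance},\\
J^*&\geq H+2\tau((k+1)\lambda^2-\Psi_0)-\O^*(\tau^2)&&\text{for a negative one}.
\end{align*}
The gap $2\tau\lambda^2$ dominates the error terms.

\emph{Conclusion.} Moving each data point by at most $\tau^2$ changes its distance to any subspace by at most $\tau^2$, which preserves both gaps. We can thus replace the points by random nearby points of a grid of mesh $N^{-\O(1)}$. These are in general position with high probability by the Schwartz--Zippel lemma. Since $N=2^{n/m+o(n)}$, an $\O(N^{m-\eta})$-time algorithm would solve Max-SAT in $2^{o(n)}(2^{n/m}+2^{(1-\eta/m)n})$ time.
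\end{proof}

\section{Conclusions}
\label{sec:conclusion}

The paper showed that a certified global minimizer of the saturated squared loss can be computed on noisy data without enumerating the classifications. The exponent of $N$ becomes $\max\{1,d/4\}$ for regression and at most $1+d_s(d-d_s)/4$ for subspace estimation. Under a hypothesis on Max-SAT, the first value is optimal, and the worst-case exponent of subspace estimation is exactly $d_s(d-d_s)$ for $p\in\{0,2\}$.

Several questions remain. The results for noisy data rely on the inliers contributing an exact quadratic, and do not cover $p\in\{0,1\}$. We have no lower bound for noisy subspace estimation. Finally, the hidden constants grow at least exponentially with $d$, and the practical behavior of Algorithm~\ref{alg} has not been evaluated.

\begin{thebibliography}{99}\small

\bibitem[Ask et~al.(2013)]{Ask13} E.~Ask, O.~Enqvist, and F.~Kahl. Optimal geometric fitting under the truncated $L_2$-norm. In \emph{CVPR}, pages 1722--1729, 2013.

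\bibitem[Basu et~al.(2006)]{Basu06} S.~Basu, R.~Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.

\bibitem[Beier and V\"ocking(2006)]{Beier06} R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.}, 35(4), 2006.

\bibitem[Bobkov and Chistyakov(2014)]{Bobkov14} S.~G. Bobkov and G.~P. Chistyakov. Bounds on the maximum of the density for sums of independent random variables. \emph{J. Math. Sci.}, 199(2):100--106, 2014.

\bibitem[Boucheron et~al.(2013)]{Boucheron13} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Brady(1998)]{Brady98} M.~L. Brady. A fast discrete approximation algorithm for the Radon transform. \emph{SIAM J. Comput.}, 27(1), 1998.

\bibitem[Chazelle and Matou\v{s}ek(1996)]{Chazelle96} B.~Chazelle and J.~Matou\v{s}ek. On linear-time deterministic algorithms for optimization problems in fixed dimension. \emph{J. Algorithms}, 21(3), 1996.

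\bibitem[da~Fonseca and Mount(2010)]{Fonseca10} G.~D. da~Fonseca and D.~M. Mount. Approximate range searching: the absolute model. \emph{Comput. Geom.}, 43(4), 2010.

\bibitem[Dym and Kovalsky(2019)]{Dym19} N.~Dym and S.~Z. Kovalsky. Linearly converging quasi branch and bound algorithms for global rigid registration. In \emph{ICCV}, 2019.

\bibitem[Enqvist et~al.(2015)]{Enqvist15} O.~Enqvist, E.~Ask, F.~Kahl, and K.~{\AA}str\"om. Tractable algorithms for robust model estimation. \emph{Int. J. Comput. Vis.}, 112, 2015.

\bibitem[Erickson et~al.(2006)]{Erickson06} J.~Erickson, S.~Har-Peled, and D.~M. Mount. On the least median square problem. \emph{Discrete Comput. Geom.}, 36(4):593--607, 2006.

\bibitem[Fischer(2026)]{Fischer26} N.~Fischer. Beyond 3SUM-hardness for geometric problems. arXiv:2610.32162, 2026.

\bibitem[Gajentaan and Overmars(1995)]{Gajentaan95} A.~Gajentaan and M.~H. Overmars. On a class of $O(n^2)$ problems in computational geometry. \emph{Comput. Geom.}, 5:165--185, 1995.

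\bibitem[Hashemian et~al.(2024)]{Hashemian24} S.~Hashemian, M.~S. Arvenaghi, and E.~Ardeshir-Larijani. Optimal bound for PCA with outliers using higher-degree Voronoi diagrams. arXiv:2408.06867, 2024.

\bibitem[Huang et~al.(2026)]{Huang26} T.~Huang, L.~Peng, X.~Zhang, T.~Guan, J.~Dong, H.~Li, L.~Kneip, and Y.-H. Liu. Global truncated loss minimization for robust and threshold-resilient geometric estimation. arXiv:2603.14796, 2026.

\bibitem[Lauer(2018)]{Lauer18} F.~Lauer. On the exact minimization of saturated loss functions for robust regression and subspace estimation. arXiv:1806.05833, 2018.

\bibitem[Liu and Jiang(2019)]{Liu19} T.-Y. Liu and H.~Jiang. Minimizing sum of truncated convex functions and its applications. \emph{J. Comput. Graph. Statist.}, 28(1), 2019.

\bibitem[Meng et~al.(2026)]{Meng26} X.~Meng, A.~G\'omez, and R.~Mazumder. Computation of least trimmed squares: a branch-and-bound framework with hyperplane arrangement enhancements. arXiv:2604.11584, 2026.

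\bibitem[Minty(1962)]{Minty62} G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29, 1962.

\bibitem[Nisan and Szegedy(1994)]{Nisan94} N.~Nisan and M.~Szegedy. On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity}, 4, 1994.

\bibitem[OpenAI(2026)]{OpenAI26} OpenAI. The exponential time hypothesis is false. Preprint, github.com/openai/math, October 2026.

\bibitem[Simonov et~al.(2019)]{Simonov19} K.~Simonov, F.~V. Fomin, P.~A. Golovach, and F.~Panolan. Refined complexity of PCA with outliers. In \emph{ICML}, 2019.

\bibitem[Spielman and Teng(2004)]{Spielman04} D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 51(3), 2004.

\bibitem[Williams(2018)]{Williams18} R.~Williams. On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity. In \emph{SODA}, 2018.

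\end{thebibliography}
\end{document}
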